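# Sparse Fourier Recovery from $N>S$ Random Samples: the Exact Noise Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $S$-sparse vector $\alpha\in\mathbb R^K$ from $N$ values of $f=\sum_k\alpha_k\varphi_k$ under noise of size $\sigma$, when $S<N$ are fixed and $K$ is large. The features are the real Fourier basis, or any short trigonometric sums that are well conditioned on sparse vectors. If the bandwidth and the signal-to-noise ratio are polynomial in $K$, then $N$ independent uniform points recover each fixed $\alpha$ with error $\sigma K^{S/(N-S)+o(1)}$, with probability tending to one. No non-adaptive design achieves a smaller exponent. For bounded Lipschitz functions on the circle with $S$ Fourier terms of arbitrary frequencies, the optimal error is $\sigma^{1-S/N+o(1)}$. The proof rests on a projection theorem for point evaluations, which we derive from a Kakeya-type estimate of Zahl. Our estimator is not computationally efficient.

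## 1 Introduction

Let $\varphi_1,\dots,\varphi_K$ be known real functions on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $f_a=\sum_ka_k\varphi_k$. An unknown vector $\alpha$ with at most $S$ non-zero entries is observed through

$$y_n=f_\alpha(x_n)+\eta_n,\qquad 1\le n\le N,\qquad \|\eta\|_2\le\sigma .$$

Carpentier, Maillard and Munos [3] proved a recovery bound that places no condition on $N$. Their Brownian sensing method uses equally spaced points on a curve of length $l$ to imitate Gaussian measurements. For an $(L,\beta)$-Hölder function, its error is of order $Ll^\beta N^{-\beta}+\sigma/\sqrt N$, up to conditioning factors. The first term remains when the noise vanishes. They close by suggesting that randomized designs might allow a weaker smoothness assumption.

We ask how far this can go: for a given $N$, what is the smallest error that a randomized design can achieve?

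**The proposed method.** We sample at independent uniform points and use two ideas.

- Two sparse trigonometric polynomials can be tangent to high order, so their values are close far more often than Gaussian measurements would be. We show that this has almost no effect on a *typical* member of any family of such polynomials.
- The minimax theorem turns a statement about typical members of every family into a guarantee for every fixed function. The resulting estimator discards some candidates after seeing the sampling points, and then fits the data with the rest.

**Contribution:** For trigonometric features and every fixed $N>S$, we determine how the noise amplification grows with $K$.

- With bandwidth and signal-to-noise ratio polynomial in $K$, random points give error $\sigma K^{S/(N-S)+o(1)}$ for each fixed $\alpha$, without any smoothness (Theorem 3).
- No $N$ non-adaptive bounded linear measurements give a smaller exponent with vanishing failure probability (Theorem 4).
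- For bounded Hölder functions that are sparse in the whole Fourier basis, the error vanishes as a power of $\sigma$. We bound this power from both sides, and find it exactly for Lipschitz functions on the circle (Theorem 5).

**Outline:** Section 2 reviews earlier work and states the two theorems that we use. Section 3 presents the method and the results, and Section 4 discusses them. The proofs are in the supplementary material.

## 2 Relation to existing results

Compressed sensing gives error $O(\sigma/\sqrt N)$ from random samples of a bounded orthonormal system once $N$ exceeds $S$ times logarithmic factors [12]. For discrete Fourier matrices, order $S\log(2S)\log(2eK/S)$ samples suffice [2]. Such results say nothing when $N$ is fixed and $K$ grows.

With fewer samples, Prony's method recovers $S$ exponentials from $2S$ values on an arithmetic progression, and randomizing the progression improves its conditioning [8]. Sharp noise exponents are known for super-resolution, where the observation window is limited rather than the number of samples [4]. For generic linear measurements, $S+1$ suffice to identify a fixed sparse vector. This belongs to a theory of almost sure recovery [13, 1] related to Marstrand's projection theorem [10].

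The quantitative arguments for generic measurements use the fact that a unit vector has a measurement smaller than $h$ with probability $O(h)$. Point evaluations satisfy only the following much weaker bound, whose exponent is sharp. Write $e(t)=e^{2\pi it}$ and $\|\phi\|_E=\sup_E|\phi|$.

**Theorem 1 (Nazarov [11])** *Let $\phi(t)=\sum_{j=1}^pc_je(\omega_jt)$ with real frequencies $\omega_j$. If $I$ is an interval and $E\subset I$ has positive measure, then $\|\phi\|_I\le(C|I|/|E|)^{p-1}\|\phi\|_E$, where $C$ is a numerical constant.*

The version for finite sets in [6] needs a number of points that grows with the frequencies.

The same difficulty arises for restricted families of projections [5], and was overcome by Gan, Guo and Wang [7] and by Zahl [14]. We use Zahl's estimate for families of curves that forbid $D$-th order tangency, in the special case of polynomials.

**Theorem 2 (Zahl [14])** *Let $D\ge1$, $\varepsilon>0$ and $0<h\le1$. Let $F$ be a finite set of real polynomials of degree at most $D$, bounded by $2$ on $[0,1]$. Assume that every ball of radius $r\ge h$ for $\|\cdot\|_{[0,1]}$ contains at most $r/h$ elements of $F$. Then*

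$$\Big\|\sum_{P\in F}\mathbf 1_{\{(t,y):\,|y-P(t)|\le h\}}\Big\|_{L^{(D+1)/D}([0,1]\times\mathbb R)}\le C_{D,\varepsilon}h^{-\varepsilon}.$$

This concerns curves that vary on one length scale, whereas our frequencies range over all scales. To our knowledge, neither the corresponding projection theorem nor the resulting noise exponent was known.

## 3 The approach by random projections

**The features.** Each $\varphi_k$ is a real trigonometric polynomial with at most $s_0$ frequencies, all in $\{-T,\dots,T\}^d$. We assume that

$$\kappa^{-1}\|a\|_2\le\|f_a\|_{L_2}\le\kappa\|a\|_2\quad\text{for all $2S$-sparse }a.\tag{1}$$

Put $s=Ss_0$, $C_0=2s\kappa$ and $v=(1,2T+1,\dots,(2T+1)^{d-1})$. Distinct frequencies stay distinct along lines of direction $v$. Hence, for all $z\in\mathbb T^d$ and all $2S$-sparse $a$,

$$C_0^{-1}\|a\|_\infty\le\sup_{t\in[0,1]}|f_a(z+tv)|\le C_0\|a\|_\infty.\tag{2}$$

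**The sensing method.** Rescale so that $\sigma=1$. We are given $\Lambda\ge(2T+1)^d$ and bounds $|\alpha_k|\le A_k\le\Lambda$. Let $\mathcal G$ be the set of $S$-sparse integer vectors that obey these bounds.

Fix a radius $R$. Two elements $a,a'\in\mathcal G$ are *in conflict* if

$$\|a-a'\|_\infty>R\quad\text{and}\quad\max_n|f_a(x_n)-f_{a'}(x_n)|\le2C_0+2.$$

The conflicts form a random graph $G$ on $\mathcal G$. The method is given in Figure 1.

> - Choose weights $w(a,G)\in[0,1]$ that maximize $\min_a\mathbb E\,w(a,G)$, subject to $w(a,G)+w(a',G)\le1$ on every edge of every possible $G$. This is a finite linear program.
> - Draw $x_1,\dots,x_N$ independently and uniformly, either all on $\mathbb T^d$ or all on the closed line $\{tv:0\le t<1\}$.
> - Return any $\widehat\alpha\in\mathcal G$ with $w(\widehat\alpha,G)>1/2$ and $\max_n|f_{\widehat\alpha}(x_n)-y_n|\le C_0+1$, or $0$ if there is none.

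Figure 1: The estimator.

### 3.1 Properties of random evaluations

**One sampling point.** The first property is the projection theorem. Up to $\Lambda^\varepsilon$, it is the bound that a Gaussian measurement satisfies.

**Proposition 1** *Let $\mu$ be a finitely supported probability measure on the trigonometric polynomials on $\mathbb T$ that have at most $s$ terms, with frequencies and coefficients bounded by $\Lambda$. Draw $f\sim\mu$ and an independent uniform point $x$. For every $\varepsilon>0$, with probability at least $1-C\Lambda^{-c}$,*

$$\mu\{g:|g(x)-f(x)|\le1\}\le\Lambda^\varepsilon\sup_{r\ge1}\frac{\mu\{g:\|g-f\|_\infty\le r\}}{r},$$

*where $C,c>0$ depend only on $s$ and $\varepsilon$.*

**Several sampling points.** The *level* $b_k$ of a non-zero entry $a_k$ is the least power of $3$ exceeding $2|a_k|$. Let $K(b)$ bound the number of indices at which elements of $\mathcal G$ can have level $b$. Fix $\delta_1>0$, put $H=\Lambda^{\delta_1}$, and let $\rho(a)$ minimize

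$$W_a(r)=r^N\prod_{k:\,b_k>r}\frac{HK(b_k)\,b_k}{r}\qquad\text{over }r\in\{1,3,9,\dots\}.$$

**Proposition 2** *If $N>S$ and $R\ge2C_0H\max_{a\in\mathcal G}\rho(a)$, then each $a\in\mathcal G$ satisfies $w(a,G)>1/2$ with probability at least $1-C\Lambda^{-c}$. The constants depend only on $S,N,s_0,\kappa,\delta_1$.*

### 3.2 Main result

**Theorem 3 (Main result)** *Let the features be as above, and let $N>S$, $\sigma,\delta>0$ and $\Lambda\ge(2T+1)^d$. For a suitable $R$, the following holds for each $S$-sparse $\alpha$ with $\|\alpha\|_\infty\le\Lambda\sigma$. With probability at least $1-C\Lambda^{-c}$, simultaneously for all $\|\eta\|_2\le\sigma$,*

$$\|\widehat\alpha-\alpha\|_2\le C\sigma K^{S/(N-S)}\Lambda^\delta .$$

*The constants $C,c>0$ depend only on $S,N,s_0,\kappa,\delta$.*

**Theorem 4 (Lower bound)** *Let $N>S$ and $0<\delta<S/(N-S)$. There are $p_0>0$ and $K_0$, depending only on $S,N,\delta$, with the following property. Let $K\ge K_0$, let $\Phi$ be any random real $N\times K$ matrix with entries bounded by $B$, and put*

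$$\lambda=\sigma B^{-1}K^{S/(N-S)-\delta}.$$

*For every estimator based on $\Phi$ and $\Phi\alpha+\eta$, there are a fixed $S$-sparse $\alpha$ with $\|\alpha\|_\infty\le2\lambda$ and a fixed $\eta$ with $\|\eta\|_2\le\sigma$ such that $\|\widehat\alpha-\alpha\|_2\ge\lambda/2$ with probability at least $p_0$.*

Point evaluations have $B\le C_0$. So if $\Lambda=K^A$ for a fixed $A\ge S/(N-S)$, the best exponent of $K$ attainable with vanishing failure probability is exactly $S/(N-S)$.

Smoothness can replace the bound on the frequencies. For $0<\beta\le1$, put $\gamma=d/\beta$ and

$$\theta=\prod_{i=1}^S\Big(1+\frac\gamma{N-i}\Big)^{-1},\qquad\theta_*=\Big(1+\frac{\gamma S}{N-S}\Big)^{-1}.$$

**Theorem 5 (Hölder functions)** *Fix $N>S$, $d$, $\beta$ and $\delta>0$. Consider the functions that are $S$-sparse in the whole real Fourier basis and satisfy $|\int f|\le L$ and $|f(x)-f(x')|\le L|x-x'|^\beta$. For all large $L/\sigma$:*

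*(a) $N$ independent uniform points on $\mathbb T^d$ recover each such $f$ with error at most $\sigma(L/\sigma)^{1-\theta+\delta}$, with probability at least $1-C(L/\sigma)^{-c}$.*

*(b) Every non-adaptive randomized design and every estimator have error at least $\sigma(L/\sigma)^{1-\theta_*-\delta}$ for some such $f$ and some admissible noise, with probability bounded away from zero.*

We have $\theta=\theta_*$ if $S=1$, and $\theta=\theta_*=1-S/N$ if $d=\beta=1$.

## 4 Discussion

### 4.1 Comparison with known results

**The approximation term.** On a regular grid of the circle, the term $LN^{-\beta}$ in [3] is unavoidable once the features include $\sin(2\pi Nx)$, which vanishes on the grid. Theorem 5(a) removes this term for every $N>S$. Theorem 5(b) shows that no non-adaptive design reduces the error to $O(\sigma)$ uniformly in $K$.

**Points and Brownian integrals.** The proof of Theorem 4 treats each realization of $\Phi$ separately. It therefore covers $N$ noisy observations of stochastic integrals $\int f\,dB^n$, for which $B=O(\sqrt{\log K})$ with high probability. In the exponent, $N$ random evaluations are at least as informative as $N$ of the Gaussian measurements that Brownian sensing imitates.

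**Limitations.** We do not track the dependence of the constants on $S$ and $N$, and the linear program is very large. The method of [3] is efficient and allows non-trigonometric features.

### 4.2 The choice of the design

One set of points cannot achieve our bound for all $\alpha$ at once. For $N<2S$, some pair of $S$-sparse vectors is indistinguishable.

For $N\ge2S$, take the Fourier basis of degree $T$ in fixed dimension. Minkowski's theorem gives $k\ne0$ with $\|k\|_\infty\le T/(4S)$ and every $k\cdot x_n$ within $O(K^{-1/N})$ of an integer. The function $\sin^{4S-1}(2\pi k\cdot x)$ is a difference of two $S$-sparse functions, and its samples are $O(K^{-(4S-1)/N})$. This forces the exponent $(4S-1)/N$, which exceeds $S/(N-S)$.

### 4.3 Examples of features

**Fourier basis:** Here $s_0=2$ and $\kappa=1$. The line in Figure 1 is the sensing segment of [3], adapted to symmetric frequencies. It is thus enough to keep that curve and randomize the positions along it.

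**Non-orthogonal features:** The experiments of [3] use $\cos kt+\cos(k+1)t$ with $S=3$. These features satisfy (1) with $\kappa$ depending only on $S$, because a run of non-zero entries of $a$ is determined by the sums $a_{k-1}+a_k$. The optimal exponent is therefore $3/(N-3)$ for every $N\ge4$.

## Conclusion

For trigonometric features with polynomial bandwidth and signal-to-noise ratio, random points amplify the noise by $K^{S/(N-S)+o(1)}$ for every fixed $N>S$, and no non-adaptive design does better. It remains open to reach this exponent efficiently, and to close the gap between $\theta$ and $\theta_*$ when $S\ge2$ and $d>\beta$.

## References

[1] K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020.

[2] W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[3] A. Carpentier, O.-A. Maillard, and R. Munos. Sparse recovery with Brownian sensing. *NIPS*, 2011.

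[4] L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

[5] K. Fässler and T. Orponen. On restricted families of projections in $\mathbb R^3$. *Proc. London Math. Soc.*, 109, 2014.

[6] O. Friedland and Y. Yomdin. An observation on Turán–Nazarov inequality. arXiv:1107.0039.

[7] S. Gan, S. Guo, and H. Wang. A restricted projection problem for fractal sets in $\mathbb R^n$. arXiv:2211.09508.

[8] M. Giesbrecht, G. Labahn, and W.-s. Lee. Symbolic-numeric sparse interpolation of multivariate polynomials. *J. Symbolic Comput.*, 44, 2009.

[9] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.*, 175, 2012.

[10] J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.*, 4, 1954.

[11] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5, 1994.

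[12] H. Rauhut. Compressive sensing and structured random matrices. In *Theoretical Foundations and Numerical Methods for Sparse Recovery*, 2010.

[13] Y. Wu and S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory*, 56, 2010.

[14] J. Zahl. On maximal functions associated to families of curves in the plane. arXiv:2307.05894.

# Supplementary material

Measures on sets of functions or vectors are finitely supported. By enlarging the constants, we may assume that $\Lambda$ and the integer $q$ below are large.

## A Three lemmas

**Lemma 1** *Let $\phi$ be an exponential sum with at most $p$ real frequencies, and let $I$ be an interval.*

*(a) If the frequencies of a subsum $\phi_1$ are at distance at least $1/|I|$ from the other frequencies, then $\|\phi_1\|_I\le C_p\|\phi\|_I$.*

*(b) If all frequencies lie in $[-1/|I|,1/|I|]$, then $\|\phi^{(j)}\|_I\le C_{p,j}|I|^{-j}\|\phi\|_I$.*

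*Proof.* Scale so that $|I|=1$. Theorem 1 gives $|\phi(x+t)|\le C(1+|t|)^p\|\phi\|_I$ for $x\in I$. Let $\chi$ be smooth and compactly supported. Multiplying the coefficient at each frequency $\omega$ by $\chi(\omega)$ convolves $\phi$ with the inverse Fourier transform of $\chi$. The result is therefore bounded on $I$ by $C(\|\chi\|_1+\|\chi^{(p+2)}\|_1)\|\phi\|_I$.

For (a), take $\chi(\xi)=1-\prod_\omega(1-\chi_0(\xi-\omega))$. The product is over the frequencies of $\phi_1$, and $\chi_0$ is a bump supported in $(-1,1)$ with $\chi_0(0)=1$. For (b), take $\chi(\xi)=(2\pi i\xi)^j$ on $[-1,1]$. ∎

**Lemma 2** *Let $\mu$ be a probability measure, and let $[f]$ denote the cell of $f$ in a partition. Suppose that $g\in U(f)$ if and only if $f\in U(g)$, and that each set $U(g)$ meets at most $M$ cells. Then $\int\mu(U(f))/\mu([f])\,d\mu(f)\le M$.*

*Proof.* By symmetry the integral equals $\int\sum_Y\mu(Y\cap U(g))/\mu(Y)\,d\mu(g)$, where $Y$ runs over the cells of positive mass. ∎

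The next lemma is a weighted, vector-valued form of Theorem 2. The reduction uses standard energy and covering arguments; compare [5].

**Lemma 3** *Let $\nu$ be a measure of total mass $|\nu|$ on the polynomial maps $[0,1]\to\mathbb C^s$ of degree at most $D$, with the supremum norm. Let $h=q^{-M}$ and $\Theta(P)=\sup_{h\le r\le1}(h/r)\,\nu(B(P,r))$. Call $(P,t)$ bad if*

$$\nu\{P'\in B(P,1):|P'(t)-P(t)|\le h\}>q\,\Theta(P).$$

*The bad pairs have $\nu\otimes dt$ measure at most $Cq^{-c}|\nu|$, where $C,c>0$ depend only on $D,s,M$.*

*Proof.* Let this measure be $\tau_0|\nu|$. We may assume $\tau_0\ge1/q$. Write $X\lessapprox Y$ for $X\le C(\log q)^CY$.

*Localization.* Tile the space by cubes $\Delta$ of diameter $1$. Their $1$-neighbourhoods $\Delta^*$ have bounded overlap, so some $\Delta$ carries bad measure at least $c\tau_0\nu(\Delta^*)>0$. On this cube $h\nu(\Delta)\le\Theta\le\nu(\Delta^*)$, a range of $O(\log q)$ dyadic values.

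After pigeonholing and rescaling $\nu$, we obtain $\tau\gtrapprox\tau_0$ and $\mathcal A\subset\Delta$ such that:

- $\nu(\mathcal A)\ge\tau\nu(\Delta^*)$;
- $1/2\le\Theta\le1$ on $\mathcal A$, and hence $\nu(\mathcal A)\le1/h$;
- each $P\in\mathcal A$ is bad for a set of $t$ of measure at least $\tau$.

Translate so that $0\in\Delta$.

*Reduction to real polynomials.* Choose an integer $J$ with $1/h\le J\nu(\mathcal A)\le2/h$. Draw a uniform unit vector $u\in\mathbb R^{2s}$ and uniform $z_1,\dots,z_J\in[0,1]$, all independent. Let $\tilde\nu$ be the sum over $j$ of the images of $\nu|_{\mathcal A}$ under $P\mapsto\langle u,P\rangle+z_j$.

Put $\Gamma(P)=\min(1,h/\|P\|)$. Evaluating at a point where $|P|$ is largest gives $\mathbb E\,\Gamma(\langle u,P\rangle)\lessapprox\Gamma(P)$ for $\|P\|\le1$. The bound $\Theta\le1$ gives $\int_{\mathcal A}\Gamma(P'-P)\,d\nu(P')\lessapprox1$ for $P\in\mathcal A$. Also $\mathbb E\,\Gamma(P+z_j-z_{j'})\lessapprox h$ for real $P$ and $j\ne j'$. Hence, for some realization,

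$$\iint\Gamma(P-P')\,d\tilde\nu\,d\tilde\nu\lessapprox J\nu(\mathcal A)+h(J\nu(\mathcal A))^2\le6/h.$$

By Markov's inequality, $\int\Gamma(P-P')\,d\tilde\nu(P')\lessapprox1$ on a set $\mathcal A'$ of atoms of mass at least $1/(2h)$. So $\tilde\nu(\mathcal A'\cap B)\lessapprox r/h$ for every ball $B$ of radius $r\ge h$.

Let $F\subset\mathcal A'$ be maximal subject to the hypothesis of Theorem 2. By maximality, each element of $\mathcal A'$ lies in a ball of some radius $r\ge h$ containing at least $r/(2h)$ elements of $F$. Choose disjoint such balls whose triples cover $\mathcal A'$. Summing over them gives $|F|\gtrapprox1/h$.

*Application of Theorem 2.* Let $E$ be the set of $(t,y)$ such that, for some $j$,

$$\nu\{P'\in\Delta^*:|\langle u,P'(t)\rangle+z_j-y|\le2h\}>q/2.$$

Markov's inequality gives $|E|\le8hJ\nu(\Delta^*)/q\le16/(\tau q)$. For each $P\in F$, the strip $|y-P(t)|\le h$ meets $E$ in area at least $2h\tau$. Summing over $F$ and using Hölder's inequality and Theorem 2, we get

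$$\tau\lessapprox(\tau q)^{-1/(D+1)}h^{-\varepsilon}.$$

With $\varepsilon=1/(2M(D+1))$, this reads $\tau^{D+2}\lessapprox q^{-1/2}$. ∎

## B Proof of Proposition 1

We pass from the point $x$ to the whole circle through a chain of intervals. Splitting a projection problem into scales follows the spirit of [9]. Here sparsity ensures that all but boundedly many steps reduce to Lemma 3.

**Step 1: Scales.** Put $p=2s$, and fix an integer $m\ge2p+1$, to be chosen later. Let $q=\lceil\Lambda^{1/m^2}\rceil$ and $Q=q^m$. For $0\le j\le2m$, let $I_j$ be the interval containing $x$ in the partition of $[0,1)$ into $Q^j$ equal parts. A *radius* is a power of $q$ in $[1,qQ^{2m(p+1)}]$.

For $0\le j<2m$ and a radius $r$, call $(j,r)$ *critical* for $g$ if either

- two frequencies of $g$ differ by an amount in $(Q^j,Q^{j+2})$, or
- a coefficient of $g$ has modulus in $(r,Q^{p+2}r)$.

The *type* of $g$ is its set of critical pairs. The number of types is bounded in terms of $m$ and $s$.

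Call $g$ *large* on a set $I$ if every subsum $g_1$ has $\|g_1\|_I$ at least $Q^{-1}$ times its largest coefficient modulus. By Theorem 1, $f$ is large on $\{x\}$, and hence on every $I_j$, except with probability $CQ^{-1/s}$. We work on this event. Define

$$V_j(r)=r^{-1}\mu\{g:\ g\text{ has the type of }f,\ g\text{ is large on }I_j,\ \|g-f\|_{I_j}\le r\}.$$

For fixed $x$, partition the functions by type, by largeness on $\{x\}$, and by the unit square containing $g(x)$. Any difference $g-f$ varies by at most $4\pi s$ on $I_{2m}$. So Lemma 2 gives, except with probability $C/q$,

$$\mu\{g:|g(x)-f(x)|\le1\}\le q^2V_{2m}(q).\tag{3}$$

Theorem 1 always gives

$$V_{j+1}(r)\le Q^pV_j(Q^pr).\tag{4}$$

We claim that, except with probability $Cq^{-c}$, every non-critical pair satisfies

$$V_{j+1}(r)\le q^{2p+2}\max_{r\le r'\le Q^{p+1}r}V_j(r'),\tag{5}$$

where $r'$ runs over powers of $q$. It suffices to treat one type and one non-critical pair $(j,r)$. Write $I=I_j$ and $\ell=Q^{-j}$.

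**Step 2: Matching the frequencies.** Let $g^\flat$ consist of the terms of $g$ with coefficients of modulus at least $Q^{p+2}r$. Then $\|g-g^\flat\|_\infty\le sr$. The frequencies of $g^\flat$ form clusters of diameter at most $1/\ell$, separated by at least $Q^2/\ell$.

Cut the frequency axis into bins of length $q/\ell$. Averaging over shifts of the bins, we can arrange that all frequencies of $f$ are more than $2/\ell$ from the bin boundaries, except with probability $4s/q$. Assume that this holds.

Let $g$ be counted in $V_{j+1}(r)$, and put $\phi=g^\flat-f^\flat$. Then $\|\phi\|_{I_{j+1}}\le(2s+1)r$, and Theorem 1 gives $\|\phi\|_I\le Q^pr$.

Each cluster of $g^\flat$ comes within $1/\ell$ of a frequency of $f^\flat$. Otherwise Lemma 1(a) would bound its sum on $I$ by $CQ^pr$, whereas largeness makes the norm of this sum at least $Q^{p+1}r$. The same holds with $f$ and $g$ exchanged.

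Thus $f^\flat$ and $g^\flat$ occupy the same bins. The parts $\phi_b$ of $\phi$ in different bins $b$ have frequencies at least $(Q^2-4)/\ell\ge1/|I_{j+1}|$ apart. By Lemma 1(a),

$$|\phi_b(x)|\le Cr,\qquad\|\phi_b\|_I\le CQ^pr.\tag{6}$$

**Step 3: Passing to polynomials.** Divide $I$ into $q^2$ equal intervals, and condition on the one, $I'$, that contains $x$. Let $D=(m+1)p$, and let $\omega_b$ be the left endpoint of bin $b$.

Consider all $g$ of the given type that are large on $I$ and for which $g^\flat$ occupies a given set of bins. Let $g^\flat_b$ be the part of $g^\flat$ in bin $b$. Let $P_g$ be the vector of degree-$D$ Taylor polynomials of the functions $e(-\omega_bt)g^\flat_b(t)$ at the left endpoint of $I'$, padded with zeros to lie in $\mathbb C^s$.

For any two such functions $f,g$, put $\psi_b(t)=e(-\omega_bt)(g^\flat_b-f^\flat_b)(t)$. Apply Lemma 1(b) on an interval of length $\ell/q$ containing $I'$, and then Theorem 1. This bounds the Taylor remainder:

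$$\|\psi_b-(P_g-P_f)_b\|_{I'}\le Cq^{-D-1}q^{p-1}\|\psi_b\|_{I'}\le Q^{-p}\|\psi_b\|_{I'}.$$

There are two consequences.

- If $g$ is counted in $V_{j+1}(r)$, then (6) gives $|P_g(x)-P_f(x)|\le qr$ and $\|P_g-P_f\|_{I'}\le qQ^pr$.
- If $\|P_g-P_f\|_{I'}\le\varrho$ with $\varrho\ge r$, then $\|g-f\|_{I'}\le4s\varrho$. Theorem 1 then gives $\|g-f\|_I\le q^{2p-1}\varrho$.

Let $\nu$ be the image under $g\mapsto P_g$ of the restriction of $\mu$ to these functions. Apply Lemma 3 on $I'$, after dividing by $qQ^pr$, with $h=Q^{-p}$. Outside the bad pairs,

$$rV_{j+1}(r)\le q\sup_{qr\le\varrho\le qQ^pr}\frac{qr}\varrho\,\nu(B(P_f,\varrho)).$$

Round $q^{2p-1}\varrho$ up to a power $r'$ of $q$. Then $r'\le q^{2p}\varrho\le Q^{p+1}r$ and $\nu(B(P_f,\varrho))\le r'V_j(r')$, which gives (5). Summed over the intervals $I'$ and the sets of bins, the bad pairs have probability at most $Cq^{-c}$.

**Step 4: Iteration.** Start from $V_{2m}(q)$ and descend to $j=0$, using (4) at critical pairs and (5) at the others. The radius never decreases and stays in the allowed range.

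Frequency differences make at most $s^2$ steps critical. Each coefficient of $f$ makes at most two steps critical, since (4) multiplies the radius by $Q^p$ and $2p\ge p+2$. Including (3), the total loss is at most

$$q^2\,Q^{p(s^2+2s)}\,q^{2m(2p+2)}\le Q^{C_s},$$

where $C_s$ does not depend on $m$. Since $Q\le2^m\Lambda^{1/m}$, any $m>C_s/\varepsilon$ makes the loss at most $\Lambda^\varepsilon$. Finally, $V_0(r)\le r^{-1}\mu\{g:\|g-f\|_\infty\le r\}$. ∎

## C Proof of Proposition 2

Fix a probability measure $\mu$ on $\mathcal G$, and draw $\alpha\sim\mu$ independently of the points. Write $x_n=z_n+t_nv$, where $t_n$ is uniform and $z_n$ is independent of it. The two designs correspond to $z_n$ uniform and $z_n=0$.

Write $X\prec Y$ if, for each $\varepsilon>0$, we have $X\le\Lambda^\varepsilon Y$ except with probability $C\Lambda^{-c}$, with constants independent of $\mu$. Union bounds over $(\log\Lambda)^{O(1)}$ such relations are harmless.

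For $r$ a power of $3$, let $[a]_r$ be the set of elements of $\mathcal G$ with the same rounding as $a$ to the nearest point of $r\mathbb Z^K$. These partitions are nested, and are trivial for $r>2\Lambda$. All maxima below are over powers of $3$.

**Step 1: One point.** Let $\rho\ge1$, and apply Proposition 1 to the functions $t\mapsto f_a(z_n+tv)/\rho$. By (2), its balls can be replaced by balls of coefficient vectors, at a constant cost. The set $\{a:\|a-\alpha\|_\infty\le r/3\}$ meets at most $2^S$ cells of scale $r$, because entries outside the support of $\alpha$ round to zero. Lemma 2 now gives

$$\mu\{a:|f_a(x_n)-f_\alpha(x_n)|\le\rho\}\prec\max_{r\ge\rho}\frac\rho r\,\mu([\alpha]_r).\tag{7}$$

**Step 2: All the points.** Let $\rho\le6\Lambda$ be a power of $3$. Let $Y_n$ be the set of $a$ with $\lfloor f_a(x_i)/\rho\rfloor=\lfloor f_\alpha(x_i)/\rho\rfloor$ for all $i\le n$. Put $m_n(r)=\mu(Y_n\cap[\alpha]_r)$.

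Condition on $x_1,\dots,x_{n-1}$ and on the cell $Y_{n-1}\cap[\alpha]_r$. Applying (7) to the conditional law of $\alpha$ gives, for $r\ge\rho$,

$$m_n(r)\prec\max_{\rho\le r'\le r}(\rho/r')\,m_{n-1}(r').$$

By induction, $m_{N-1}(r)\prec\max_{\rho\le r'\le r}(\rho/r')^{N-1}\mu([\alpha]_{r'})$.

At the last point we apply (7) inside $Y_{N-1}$, with $H\rho$ in place of $\rho$. Put $C_1=2C_0+3$. Let $U(\alpha)$ be the set of $a$ for which $|f_a-f_\alpha|$ is at most $C_1\rho$ at $x_1,\dots,x_{N-1}$ and at most $H\rho$ at $x_N$. Lemma 2, applied to boxes of sample vectors with sides $\rho,\dots,\rho,H\rho$, then yields

$$\mu(U(\alpha))\prec\max_{r\ge\rho}\Big(\frac\rho r\Big)^{N-1}\min\Big(1,\frac{H\rho}r\Big)\mu([\alpha]_r).\tag{8}$$

This holds simultaneously for all such $\rho$.

**Step 3: Counting cells.** Fix a multiset of levels $b_k$. The vectors with these levels in one cell of scale $r$ occupy at most

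$$M(\rho,r)=\prod_{b_k>r}\frac r\rho\prod_{\rho<b_k\le r}\frac{K(b_k)b_k}\rho$$

cells of scale $\rho$. Hence the integral of $\mu([\alpha]_r)/\mu([\alpha]_\rho)$ over all vectors with these levels is at most $M(\rho,r)$. There are $(\log\Lambda)^{O(1)}$ multisets and pairs of scales, so $\mu([\alpha]_r)\prec M(\rho,r)\,\mu([\alpha]_\rho)$.

From now on take $\rho=\rho(\alpha)$, which is at most $6\Lambda$. If $i$ levels lie in $(\rho,r]$, then

$$(\rho/r)^NH^iM(\rho,r)=W_\alpha(\rho)/W_\alpha(r)\le1.$$

If $i\ge1$, this gives $M(\rho,r)\le(r/\rho)^N/H$. If $i=0$, we have directly $M(\rho,r)\le(r/\rho)^S\le(r/\rho)^{N-1}$. Inserting these bounds in (8),

$$\mu(U(\alpha))\prec\mu([\alpha]_\rho).\tag{9}$$

**Step 4: Distant competitors.** Let

$$F(\alpha)=\{a:\|a-\alpha\|_\infty>C_0H\rho,\ \max_n|f_a(x_n)-f_\alpha(x_n)|\le C_1\rho\}.$$

Put $\zeta=H^{-1/(6s)}$, and call $\alpha$ *isolated* if $\mu(F(\alpha))\le\zeta\mu([\alpha]_\rho)$. We show that this fails with probability at most $C\Lambda^{-c}$.

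Fix everything except $t_N$. Consider the vectors $a$ that satisfy all the conditions defining $F(\alpha)$ except possibly the one at $x_N$. Put $\phi_a(t)=(f_a-f_\alpha)(z_N+tv)$. By (2), $\|\phi_a\|_{[0,1]}>H\rho$.

Attach to $a$ the maximal dyadic intervals $I$ with $\|\phi_a\|_I\le H\rho$. Since $|\phi_a'|\le C\Lambda^2$, those of length at least $c\Lambda^{-2}$ cover the set $\{|\phi_a|\le C_1\rho\}$. Theorem 1, applied on the parent of $I$, gives

$$|\{t\in I:|\phi_a(t)|\le C_1\rho\}|\le C\zeta^3|I|.$$

Let $E$ be the set of $t_N$ for which $\mu(U(\alpha))\le\zeta^{-1}\mu([\alpha]_\rho)$. All vectors attached to $I$ belong to $U(\alpha)$ whenever $t_N\in I$. So if $I$ meets $E$, they have total mass at most $\zeta^{-1}\mu([\alpha]_\rho)$. Summing over the $O(\log\Lambda)$ generations of intervals,

$$\int_E\mu(F(\alpha))\,dt_N\le C\zeta^2\log\Lambda\;\mu([\alpha]_\rho).$$

Markov's inequality and (9) prove the claim.

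**Step 5: A set without conflicts.** Fix the sampling points. For each $\rho$, tile $\mathbb R^N$ by cubes $Y$ of side $\rho$. If $Y$ contains the sample vector of an isolated element with $\rho(a)=\rho$, choose one such element $a_Y$ and discard $F(a_Y)$.

The sample vectors of $[a_Y]_\rho$ lie within $C_0\rho$ of $Y$. For fixed $\rho$, these cells therefore have bounded overlap. The total discarded mass is at most $C\zeta\log\Lambda$.

Let $a,a'$ be isolated and not discarded, with sample values differing by at most $2C_0+2$. Let $Y$ be the cube of side $\rho=\rho(a)$ containing the sample vector of $a$. Both sample vectors are within $C_1\rho$ of that of $a_Y$. Neither $a$ nor $a'$ lies in $F(a_Y)$, so $\|a-a'\|_\infty\le2C_0H\rho\le R$.

Thus $G$ has an independent set whose expected $\mu$-mass is at least $1-C\Lambda^{-c}$.

**Step 6: Removing the prior.** For each $G$, the indicator of a heaviest independent set is a feasible weight. So for every $\mu$, some feasible $w$ has $\sum_a\mu(a)\,\mathbb E\,w(a,G)\ge1-C\Lambda^{-c}$. By the minimax theorem, the optimal $w$ satisfies $\mathbb E\,w(a,G)\ge1-C\Lambda^{-c}$ for every $a$. Markov's inequality for $1-w$ finishes the proof. ∎

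## D Proofs of Theorems 3 and 5(a)

Rescale so that $\sigma=1$, and round $\alpha$ toward zero to get $\bar\alpha\in\mathcal G$. Its sample values are within $C_0+1$ of the data, for every admissible noise.

By Proposition 2, $w(\bar\alpha,G)>1/2$ except with probability $C\Lambda^{-c}$. In that case the last step of Figure 1 has a solution. No solution is in conflict with $\bar\alpha$, since both weights exceed $1/2$. Hence $\|\widehat\alpha-\alpha\|_\infty\le R+1$, and it remains to bound $\rho=\rho(a)$ for $a\in\mathcal G$.

**Theorem 3.** Take $A_k=\Lambda$ and $K(b)=K$. Then

$$1\le W_a(1)/W_a(\rho)\le\rho^{-N}(HK\rho)^S,$$

so $\rho\le(HK)^{S/(N-S)}$. Choose $\delta_1=\delta/N$ and $R=2C_0H(HK)^{S/(N-S)}$. ∎

**Theorem 5(a).** Translation by $k/(2|k|^2)$ changes the sign of the terms of frequency $k\ne0$. Thus the coefficients at frequency $k$ are bounded by $A_k=L\max(1,|k|)^{-\beta}$.

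Take $T=\lceil L^{1/\beta}\rceil$ and $\Lambda=(2T+1)^d$. All coefficients beyond degree $T$ round to zero. Level $b$ requires $A_k\ge b/6$, so it occurs at no more than $3^d(6L/b)^\gamma$ indices. We may therefore take $HK(b)=(L'/b)^\gamma$, with $L'=18HL$.

List the numbers $\log(L'/b_k)$ in increasing order. Pad the list with $\log L'$ to obtain $0\le u_1\le\dots\le u_{S+1}=\log L'$. With $u=\log(L'/r)$, the quantity $\log W_a(r)$ equals a constant plus

$$\omega(u)=-Nu+\sum_{i\le S:\,u_i<u}(\gamma u_i+u-u_i).$$

This function is left-continuous and strictly decreasing between its jumps. So $\log(L'/\rho)=u_l$ for some $l$, which we take minimal. For $l\le i\le S$, the choice of $\rho$ gives

$$0\le\omega(u_{i+1})-\omega(u_l)\le\sum_{j=l}^i\big[\gamma u_j-(N-j)(u_{j+1}-u_j)\big].$$

Rearranging,

$$(N-i)u_{i+1}\le(N-l+1)u_l+(\gamma-1)\sum_{j=l}^iu_j.$$

These are equalities for the sequence defined by $u_{j+1}=u_j(1+\gamma/(N-j))$. Since $\gamma\ge1$, induction shows that this sequence dominates ours. Therefore $\log L'\le u_l/\theta$, that is, $\rho\le(L')^{1-\theta}$. Take $R=2C_0H(L')^{1-\theta}$ with $\delta_1$ small enough. ∎

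## E Proofs of Theorems 4 and 5(b)

**Theorem 4.** Rescale so that $\sigma=\sqrt N$. Independently, draw $S$ uniform indices $k_1,\dots,k_S$, coefficients uniform in $[\lambda,2\lambda]$, and $\eta$ uniform in $[-1,1]^N$. The indices are distinct except with probability $S^2/K$. When they are distinct, an error below $\lambda/2$ identifies the support.

Fix $\Phi$ and any randomness of the estimator. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $v_k$ be $\lambda$ times the $k$-th column of $\Phi$. Then $v_k\in[-A,A]^N$, where $A=\sqrt NK^{S/(N-S)-\delta}$.

*A common container.* For $0\le i\le m$, let $V_i$ be the least volume of a symmetric convex body that contains $[-1,1]^N$ and at least $2^{-i}K$ of the $v_k$. Since $V_0/V_m\le A^N$, some $i<m$ has $V_{i+1}\ge A^{-N/m}V_i$. Let $Z\subset[-A,A]^N$ attain $V_i$.

By John's theorem, we can measure distances in a Euclidean norm for which $Z$ lies between the balls of radii $1$ and $\sqrt N$. Put $\tau=cA^{-N/m}$, with $c=c(N)$ small. For any proper subspace $E$, the points of $Z$ within $\tau$ of $E$ form a symmetric convex body of volume less than $V_{i+1}$. So one of the following holds:

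- some $e_n$ is at distance more than $\tau/N$ from $E$;
- at least $2^{-m}K$ of the $v_k$ lie in $Z$ at distance more than $\tau$ from $E$.

Moreover, some $e_n$ is always at distance at least $1/(AN)$ from $E$, because $A^{-1}Z\subset[-1,1]^N$.

*A density bound.* Reveal $k_1,\dots,k_S$ in turn. At step $j$, let $E$ be the span of the vectors selected so far. Select $e_n$ in the first case above, and $v_{k_j}$ otherwise. With probability at least $2^{-mS}$, all the $v_{k_j}$ lie in $Z$ and each selected vector is at distance at least $\tau/N$ from the preceding span. Call the tuple *spread* if this happens and its indices are distinct.

For a spread tuple, complete the selection with $N-S$ of the $e_n$. This gives a basis whose determinant has modulus at least $c\tau^SA^{-(N-S)}\operatorname{vol}Z$. Given the tuple, $y$ is a combination of the $v_{k_j}$ and the $e_n$ with independent coefficients of density at most $1$. So $y\in(2S+1)Z$, and its density is at most $C\tau^{-S}A^{N-S}/\operatorname{vol}Z$.

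*Conclusion.* Each value of $y$ is decoded correctly for at most $S!$ tuples. The probability that the tuple is spread and its support is identified is therefore at most

$$CK^{-S}\tau^{-S}A^{N-S}\le CK^{-\delta(N-S)}A^{NS/m}.$$

This tends to zero once $m=m(S,N,\delta)$ is large enough. For large $K$, the indices are then distinct and the error is at least $\lambda/2$ with probability at least $p_0=2^{-mS-1}$.

This holds for every $\Phi$, and the law of $(\alpha,\eta)$ does not depend on $\Phi$. Fubini's theorem gives the required fixed pair. ∎

**Theorem 5(b).** Apply Theorem 4 to the $K=T^d$ cosines with frequencies in $\{1,\dots,T\}^d$, with $B=\sqrt2$ and exponent $\xi=S/(N-S)-\delta'$. The resulting functions have mean zero and Hölder constant at most $C\lambda T^\beta$, where $\lambda=\sigma T^{d\xi}/\sqrt2$.

Take the largest $T$ for which this constant is at most $L$. Then $\lambda\ge c\sigma(L/\sigma)^{\gamma\xi/(1+\gamma\xi)}$. The exponent tends to $1-\theta_*$ as $\delta'\to0$. ∎
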